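\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}
\setlist[enumerate]{label=(\roman*),itemsep=2pt}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\A}{\mathcal A}
\newcommand{\GG}{\mathcal G}
\newcommand{\UU}{\mathcal U}
\newcommand{\HH}{\mathcal H}
\newcommand{\DD}{\mathcal D}
\newcommand{\KK}{\mathcal K}
\newcommand{\LL}{\mathcal L}
\newcommand{\WW}{\mathcal W}
\newcommand{\e}{\varepsilon}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\Symp}{Symp}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defi}{Definition}

\title{Joint controllability of classical and quantum\\ anharmonic oscillators}
\author{Claude}
\date{Autonomous unpublished manuscript}

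\begin{document}
\maketitle

\begin{abstract}
A particle in $\R^d$ moves in a smooth potential $V\geq -C(1+|q|^2)$. It is controlled by a uniform force and by the stiffness of an isotropic harmonic trap, both taking arbitrary real values. Each control determines a classical flow and, for every value $\hbar>0$ of Planck's constant, a quantum propagator. We prove that these can all be prescribed approximately and independently if and only if $V$ is neither quadratic nor separable. In that case a single control approximates any symplectomorphism on compact sets and, up to phases and locally uniformly in $\hbar>0$, any strongly continuous family of unitary operators. The same condition characterizes the approximate controllability of the Liouville equation. If $V$ grows at least quadratically and at most polynomially, the force alone suffices. If $V$ is a polynomial $P$ plus a bounded function, the joint approximation is possible in arbitrarily small time if and only if $P$ is neither quadratic nor separable.
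\end{abstract}

\section{Introduction}

\subsection{The model}
Let $V\in C^\infty(\R^d,\R)$. We assume throughout the paper that, for some $C>0$,
\begin{equation}\label{eq:lower}
V(q)\geq -C(1+|q|^2).
\end{equation}
On $T^*\R^d=\R^{2d}$ we consider the Hamiltonians
\[
H_u=H+u_0\frac{|q|^2}{2}+\sum_{j=1}^d u_jq_j,\qquad H=\frac{|p|^2}{2}+V(q).
\]
The control $u=(u_0,\dots,u_d)$ is a piecewise constant function of time, with no restriction on its size or sign. It drives simultaneously the classical flow and all the quantum propagators:
\begin{equation}\label{eq:system}
\dot\phi=\vec H_{u(t)}\circ\phi,\qquad i\hbar\,\dot U_\hbar=\widehat H_{u(t)}U_\hbar\quad(\hbar>0),\qquad \phi(0)=\id,\quad U_\hbar(0)=I.
\end{equation}
Here $\vec h=(\partial_ph,-\partial_qh)$, and $\widehat H_u$ is the operator on $L^2=L^2(\R^d,\C)$ obtained by replacing $p$ with $\hat p=-i\hbar\nabla$. By \eqref{eq:lower}, each $\vec H_u$ is complete and each $\widehat H_u$ is essentially self-adjoint on $C_c^\infty$ \cite[Vol.~II, Corollary p.~199]{RS}.

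The state space of \eqref{eq:system} is the metrizable topological group
\[
\GG=\Symp\times\,\UU .
\]
The factor $\Symp$ is the group of all symplectomorphisms of $\R^{2d}$, with $C^\infty$ convergence on compact sets. The factor $\UU$ is the group of strongly continuous families $(U_\hbar)_{\hbar>0}$ of unitary operators on $L^2$. A sequence $U^n$ converges to $U$ in $\UU$ if, for every $\psi\in L^2$, $U^n_\hbar\psi\to U_\hbar\psi$ uniformly for $\hbar$ in compact subsets of $(0,\infty)$. An element $(\id,(e^{i\theta(\hbar)})_{\hbar>0})$, with $\theta$ real and continuous, is called a \emph{phase}.

\begin{defi}
Let $\A_T$ be the set of values of solutions of \eqref{eq:system} at times $t\leq T$, multiplied by arbitrary phases, and let $\A=\bigcup_T\A_T$. System \eqref{eq:system} is \textbf{approximately controllable} if $\overline{\A}=\GG$. It is \textbf{small-time approximately controllable} if $\overline{\A_T}=\GG$ for every $T>0$.
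\end{defi}

We write $q_E$ and $p_E$ for the orthogonal projections of $q$ and $p$ on a subspace $E\subset\R^d$.

\begin{defi}
A function $f$ on $\R^d$ is \textbf{quadratic} if it is a polynomial of degree at most two. It is \textbf{separable} if $f(q)=f_1(q_E)+f_2(q_{E^\perp})$ for some subspace $E\neq\{0\},\R^d$.
\end{defi}

\subsection{A controllability result on $\GG$}
Agrachev, Kazandjian and Pozzoli \cite{AKP} studied the case $V=0$. There the classical and the quantum evolutions come from a single trajectory in a finite-dimensional group, a cover of the semidirect product of $SL_2(\R)$ with the Heisenberg group. They proposed to extend their approach to more general Hamiltonians.

Two obstructions are evident. If $V$ is quadratic, every flow is affine. If $V$ is separable, every flow is a product map. Our main result is that there is no other obstruction, and that in all other cases the link between the classical and the quantum evolutions disappears.

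\begin{theorem}\label{thm:main}
System \eqref{eq:system} is approximately controllable if and only if $V$ is neither quadratic nor separable.
\end{theorem}

Apart from smoothness and \eqref{eq:lower}, nothing is assumed on $V$. For $d=1$, for instance, $V$ may be any nonzero bump function. One can then bring all classical particles of a given compact set almost back to their initial states, while approximating a prescribed unitary operator for all $\hbar\in[10^{-6},1]$. One can equally approximate any canonical transformation while leaving given quantum states almost unchanged. This is a control-theoretic counterpart of the Groenewold--van Hove theorem \cite[Chapter 4]{Folland}. It is consistent with the semiclassical limit, in which the control is fixed before $\hbar\to0$.

The closest earlier result is due to Kazandjian, Pozzoli and Sigalotti \cite[Theorem 7]{KPS}. They prove small-time approximate controllability of the classical flow when $\nabla V$ is Lipschitz and the control potentials are $q_1,\dots,q_d$ and $e^{-|q|^2/2}$. In their system the nonlinear term is itself a control, whereas here it is present only in the drift. A general sufficient condition for the control of diffeomorphisms is given in \cite{BP3}. We know of no earlier result in which flows and propagators are prescribed together.

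When the particle is already trapped, the control $u_0$ can be discarded.

\begin{theorem}\label{thm:force}
Suppose that $c|q|^2-C\leq V(q)\leq C(1+|q|)^N$ for some $c,C,N>0$. Then system \eqref{eq:system} with $u_0\equiv0$ is approximately controllable if and only if $V$ is neither quadratic nor separable.
\end{theorem}

The main difficulty is to reverse the drift. For a single value of $\hbar$ this follows from recurrence, because the spectrum is discrete. The flow of an anharmonic oscillator, however, is in general not recurrent in $\Symp$. The growth assumption cannot simply be dropped: if $V$ is periodic and $u_0\equiv0$, all flows commute with a nontrivial translation.

\subsection{A small-time controllability result}
For bounded perturbations of polynomials we also solve the small-time problem.

\begin{theorem}\label{thm:small}
Suppose that $V=P+B$ satisfies \eqref{eq:lower}, with $P$ a polynomial and $B$ smooth and bounded. The following are equivalent.
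\begin{enumerate}[label=(\alph*)]
\item $P$ is neither quadratic nor separable.
\item System \eqref{eq:system} with $u_0\equiv0$ is small-time approximately controllable.
\item With all $d+1$ controls, every symplectomorphism is a locally uniform limit of flows attained in times tending to zero.
\end{enumerate}
\end{theorem}

Thus $V=|q|^4$ is small-time approximately controllable. For $d=1$, the potential $V=q^2+\cos q$ is approximately controllable, but not in small time. The obstruction comes from Hofer's energy--capacity inequality \cite{HZ}. Theorem \ref{thm:small} does not decide the small-time problem for other potentials.

\subsection{Consequences for the Schr\"odinger equation}
Fix $\hbar>0$ and consider
\begin{equation}\label{eq:schro}
i\hbar\,\partial_t\psi=\widehat H_{u(t)}\psi,\qquad \psi(0)=\psi_0 .
\end{equation}
We call \eqref{eq:schro} approximately controllable if, from every unit vector $\psi_0$, the reachable states are dense in the unit sphere up to phases. The small-time property asks for the same with any positive bound on the time.

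\begin{theorem}\label{thm:schro}
Equation \eqref{eq:schro} is approximately controllable if and only if $V$ is neither quadratic nor separable. Under the assumption of Theorem \ref{thm:force} this remains true with $u_0\equiv0$. Under the assumption of Theorem \ref{thm:small}, with or without $u_0$, the equation is small-time approximately controllable if and only if $P$ is neither quadratic nor separable.
\end{theorem}

The negative statement for harmonic oscillators is known \cite{MR,BP1}, and so is a minimal time for subquadratic potentials with $u_0\equiv0$ \cite{BCT}. Earlier positive results use spectral conditions or genericity \cite{CMSB,MS}, or a nonquadratic control potential \cite{BP1,BP2}. The idea that one nonquadratic Hamiltonian added to the quadratic ones should generate everything goes back to Lloyd and Braunstein \cite{LB}.

\subsection{Consequences for the Liouville equation}
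Fix $r\in[1,\infty)$. The solution of
\begin{equation}\label{eq:liouville}
\partial_t\rho+\vec H_{u(t)}\cdot\nabla\rho=0,\qquad \rho(0)=\rho_0\in L^r(\R^{2d}),
\end{equation}
is $\rho_0\circ\phi(t)^{-1}$. As in \cite{KPS}, we call \eqref{eq:liouville} approximately controllable if every $\rho_0$ can be steered arbitrarily close in $L^r$ to every $\rho_0\circ\Phi^{-1}$, $\Phi\in\Symp$. The small-time property is defined as above. By \cite[Theorem 3]{KPS}, one then approximates every equimeasurable rearrangement of $\rho_0$.

\begin{theorem}\label{thm:liouville}
Equation \eqref{eq:liouville} is approximately controllable if and only if $V$ is neither quadratic nor separable. Under the assumption of Theorem \ref{thm:force} this remains true with $u_0\equiv0$. The equation is small-time approximately controllable when $V$ is as in Theorem \ref{thm:small} and (a) holds. With both controls $u_0,u_1$, it is also small-time approximately controllable for $d=1$ and $V=\cos q$.
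\end{theorem}

So \eqref{eq:schro} and \eqref{eq:liouville} are approximately controllable for exactly the same potentials. In small time they differ: for $V=\cos q$, densities can be controlled arbitrarily fast, while flows and wave functions cannot.

\medskip
Section \ref{sec:compatible} sets up the tools. Theorems \ref{thm:main}, \ref{thm:force} and \ref{thm:small} are proved in Sections \ref{sec:main}, \ref{sec:force} and \ref{sec:small}, and their consequences in Section \ref{sec:pde}.

\section{Compatible Hamiltonians and good Lie brackets}\label{sec:compatible}
We adapt to $\GG$ the saturation method of \cite{JK,Agrachev,AKP}.

\subsection{A product formula}
Let $\HH$ be the space of Hamiltonians
\[
h=\tfrac12Mp\cdot p+X(q)\cdot p+W(q),
\]
with $M$ a constant symmetric matrix and $X,W$ smooth. It carries the topology of $C^\infty$ convergence on compact sets. Functions of $q$ alone are called \emph{potentials}. We set $\hat h=\frac12M\hat p\cdot\hat p+\frac12(X\cdot\hat p+\hat p\cdot X)+W$.

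We call $h$ \emph{complete} if its flow $\phi_h^t$ is complete and $\hat h$ is essentially self-adjoint on $C_c^\infty$ for all $\hbar>0$. In that case we put
\[
\Exp(h)=\big(\phi_h^1,(e^{-i\hat h/\hbar})_{\hbar>0}\big)\in\GG .
\]
Continuity in $\hbar$ follows from \cite[Vol.~I, Theorems VIII.21 and VIII.25]{RS}. Potentials, the $H_u$, and polynomials of degree at most two in $(q,p)$ are complete.

\begin{lemma}\label{lem:product}
Let $h_n=\sum_jh_{n,j}$ be finite sums of complete Hamiltonians, converging in $\HH$ to a complete $h$. If $m_n\to\infty$ fast enough, then $\big(\prod_j\Exp(h_{n,j}/m_n)\big)^{m_n}\to\Exp(h)$.
\end{lemma}

\begin{proof}
On any given compact set, $\phi^1_{h_n}$ is defined for large $n$ and converges to $\phi_h^1$ with all derivatives. For fixed $n$, the Lie--Trotter product converges to $\phi^1_{h_n}$ as $m\to\infty$, with all derivatives, on compact subsets of its domain. A diagonal choice of $m_n$ settles the classical component.

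Choose a countable subset of $C_c^\infty$ that is dense for $C^2$ convergence with uniformly bounded supports. Its span $\mathcal C$ is a core of $\hat h$ for every $\hbar$. Let $U^{n,m}_\hbar=\prod_je^{-i\hat h_{n,j}/(m\hbar)}$. For $\varphi\in C_c^\infty$ and fixed $n$, a Taylor expansion gives
\[
m(U^{n,m}_\hbar-I)\varphi=-\tfrac i\hbar\hat h_n\varphi+O(1/m),
\]
locally uniformly in $\hbar$. So, if $m_n$ grows fast enough, then $m_n(U^{n,m_n}_{\hbar_n}-I)\varphi\to-\frac i\hbar\hat h\varphi$ for every $\varphi\in\mathcal C$ and every sequence $\hbar_n\to\hbar>0$.

Trotter's approximation theorem \cite[Chapter 1, Theorem 6.5]{EK} states that if $T_n$ are contractions, $m_n\to\infty$, and $m_n(T_n-I)$ converges on a core to the generator $\Lambda$ of a contraction semigroup, then $T_n^{m_n}\to e^\Lambda$ strongly. Hence $(U^{n,m_n}_{\hbar_n})^{m_n}\to e^{-i\hat h/\hbar}$ strongly whenever $\hbar_n\to\hbar$. This is convergence in $\UU$.
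\end{proof}

\subsection{The convex set of compatible Hamiltonians}
We treat two settings at once. For $T\geq0$ let
\[
S_T=\overline{\A}\quad\text{(arbitrary time)},\qquad\text{or}\qquad S_T=\bigcap_{\e>0}\overline{\A_{T+\e}}\quad\text{(small time)}.
\]
In either setting $u_0$ may be free or identically zero. The sets $S_T$ are closed and increasing, and $S_TS_{T'}\subset S_{T+T'}$. Thus $S:=S_0=\bigcap_{T>0}S_T$ is a closed semigroup, and our goal is to prove $S=\GG$.

A complete $h$ is \emph{compatible} if $\Exp(th)\in S_t$ for all $t\geq0$. Let $\DD\subset\HH$ be the closed convex hull of the compatible Hamiltonians. It contains $0$ and the available $H_u$. Define
\[
\KK=\{h: sh\in\DD\text{ for all }s>0\},\qquad \LL=\KK\cap(-\KK),\qquad \WW=\{\text{potentials in }\LL\}.
\]
Then $\KK$ is a closed convex cone, $\LL$ and $\WW$ are closed vector spaces, and $\DD+\KK\subset\DD$. Since $0\in\DD$,
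\begin{equation}\label{eq:recession}
h_n\in\DD,\quad \e_n\to0^+,\quad \e_nh_n\to h\quad\Longrightarrow\quad h\in\KK .
\end{equation}
In the arbitrary-time setting $\DD=\KK$.

By Lemma \ref{lem:product}, every complete element of $\DD$ is compatible. It follows that a complete $h$ belongs to $\KK$ if and only if $\Exp(th)\in S$ for all $t\geq0$. In small time, the complete elements of $\LL$ are therefore the analogues of the good Lie brackets of \cite{AKP}. Elements of $\DD$ that are not complete serve only as intermediate steps.

Let $k\in\LL$ be a potential, or $X(q)\cdot p$ with $X$ affine, or $\frac\pi2(|p_E|^2+|q_E|^2)$. Then $e^{-i\hat k/\hbar}$ is a smooth multiplier or, up to a constant, an affine change of variables. It preserves $C_c^\infty$ and conjugates $\hat h$ into $\widehat{h\circ\phi_k^1}$. Hence $\Exp(h\circ\phi^1_k)=\Exp(-k)\Exp(h)\Exp(k)$ for complete $h$, and
\begin{equation}\label{eq:conj}
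h\in\DD\quad\Longrightarrow\quad h\circ\phi_k^1\in\DD .
\end{equation}
A linear map that sends $\DD$ into itself does the same for $\KK$ and $\LL$.

\subsection{First good Lie brackets}
The next two lemmas are versions in $\GG$ of arguments from \cite{DN,BP1,AKP,KPS}.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item Affine potentials belong to $\WW$. So does $|q|^2$ if $u_0$ is free.
\item If $f\in\WW$, then $|\nabla f|^2\in\KK$. If moreover $|\nabla f|^2\in\WW$, then $\nabla f\cdot p\in\LL$.
\item $\DD$ is invariant under translations in $q$, and under averages of translations with respect to compactly supported probability measures.
\item Property \eqref{eq:recession} still holds if we only assume $h_n+B_n\in\DD$, where the $B_n$ are uniformly bounded smooth potentials.
\item Let $Q$ be a positive definite quadratic form on a subspace $E$, and suppose that $k=\frac12|p_E|^2+Q(q_E)\in\KK$. Then $k\in\LL$, and every quadratic form in $q_E$ that lies in $\KK$ lies in $\WW$.
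\end{enumerate}
\end{lemma}

\begin{proof}
Constants generate phases, and the rest of (i) follows from \eqref{eq:recession} applied to $H_u$ with $u$ large.

For (ii), \eqref{eq:conj} gives $H-s\nabla f\cdot p+\frac{s^2}2|\nabla f|^2\in\DD$ for all $s\in\R$. Divide by $s^2$ and use \eqref{eq:recession} to get the first claim. For the second, subtract the last term, divide by $|s|$, and let $s\to\pm\infty$.

Taking $f$ linear in (ii) gives $p_1,\dots,p_d\in\LL$. So (iii) follows from \eqref{eq:conj}, since $\DD$ is closed and convex.

For (iv), let $\eta\in C_c^\infty(\R^d)$ be a probability density. Since $\e_nB_n*\eta\to0$ in $C^\infty$, (iii) and \eqref{eq:recession} give $h*\eta\in\KK$. Now let $\eta$ tend to the Dirac mass.

For (v), let $\omega_j$ be the frequencies of $k$. The operator $\hat k/\hbar$ has pure point spectrum $\{\sum_j(n_j+\frac12)\omega_j\}$, and its versions for different $\hbar$ are conjugate by dilations. Choose $t_n\to\infty$ with $e^{it_n\omega_j/2}\to1$ for all $j$. Then $\Exp(t_nk)$ tends to the identity of $\GG$, so $\Exp(-tk)=\lim\Exp((t_n-t)k)\in S$. Thus $k\in\LL$. If $a(q_E)\in\KK$ is a quadratic form, the same argument applies to $k+\e a$ for small $\e>0$. Hence $a\in\LL$.
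\end{proof}

We call a subspace $E\subset\R^d$ \emph{good} if $|q_E|^2\in\WW$.

\begin{lemma}\label{lem:good}
Let $E$ be good. Then $|p_E|^2\in\LL$, and $\DD$ is invariant under the dilations $(q_E,p_E)\mapsto(\lambda q_E,p_E/\lambda)$, $\lambda\in\R\setminus\{0\}$. If $f,g\in\WW$ depend only on $q_E$, then $\nabla f\cdot\nabla g\in\WW$.
\end{lemma}

\begin{proof}
Lemma \ref{lem:basic}(ii) gives $q_E\cdot p_E\in\LL$, hence the invariance for $\lambda>0$. Dilate $H$, multiply by $\lambda^2$ and let $\lambda\to0$. This gives $|p_E|^2\in\KK$. By Lemma \ref{lem:basic}(v), $|p_E|^2+|q_E|^2\in\LL$. Therefore $|p_E|^2\in\LL$, and \eqref{eq:conj} gives the invariance for $\lambda=-1$.

By \eqref{eq:conj} again, $|p_E\pm\nabla f|^2\in\LL$. Adding these two Hamiltonians shows that $|\nabla f|^2\in\WW$, and we conclude by polarization.
\end{proof}

\subsection{Trigonometric Hamiltonians}\label{sec:trig}
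For a linear form $\ell$ on $\R^{2d}$ and $\kappa\in C([0,\infty),\C)$, put
\[
Z_\ell(\kappa)=\big(\kappa(0)e^{i\ell},\ (\kappa(\hbar)e^{i\hat\ell})_{\hbar>0}\big).
\]
Let $\mathfrak t$ be the complex span of these pairs. We give it the Poisson bracket $\{f,g\}=\partial_qf\cdot\partial_pg-\partial_pf\cdot\partial_qg$ on the first component, and the commutator divided by $i\hbar$ on the second. The Weyl relations yield the sine bracket (see \cite{FFZ})
\begin{equation}\label{eq:sine}
[Z_\ell(\kappa),Z_{\ell'}(\kappa')]=-\sigma\,Z_{\ell+\ell'}(s_\sigma\kappa\kappa'),\qquad \sigma=\{\ell,\ell'\},\quad s_\sigma(\hbar)=\frac{\sin(\sigma\hbar/2)}{\sigma\hbar/2}.
\end{equation}

Call $Z=(f,\Lambda)\in\mathfrak t$ \emph{real} if $f$ is real and each $\Lambda_\hbar$ is self-adjoint. A real $Z$ generates the one-parameter group $(\phi_f^t,(e^{-it\Lambda_\hbar/\hbar})_\hbar)$ in $\GG$.

Let $\Sigma\subset\GG$ be a closed semigroup containing the phases. All derivatives of $f$ are bounded and $\|\Lambda_\hbar\|$ is locally bounded, so the usual product formulas for sums and commutators hold in $\GG$. The real $Z$ whose one-parameter group lies in $\Sigma$ therefore form a real Lie algebra. We denote its complexification by $\mathfrak s(\Sigma)\subset\mathfrak t$. It contains all the $Z_0(\kappa)$.

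Quadratic Hamiltonians act on the operators $\hat\ell$ as their flows act on $\ell$ \cite[Chapter 4]{Folland}. So, if $k$ is a quadratic form on $\R^{2d}$ with $\Exp(\R k)\subset\Sigma$, then
\begin{equation}\label{eq:egorov}
Z_\ell(\kappa)\in\mathfrak s(\Sigma)\quad\Longrightarrow\quad Z_{\ell\circ\phi_k^t}(\kappa)\in\mathfrak s(\Sigma)\quad\text{for all }t\in\R.
\end{equation}

\section{Proof of Theorem \ref{thm:main}}\label{sec:main}

\subsection{From one anharmonic potential to all potentials}
The following proposition holds in both time settings.

\begin{prop}\label{prop:potentials}
Let $E$ be good and let $f\in\KK$ be a potential depending only on $q_E$. Then $f\in\WW$. If $E=\R^d$ and $f$ is neither quadratic nor separable, then $\WW=C^\infty(\R^d,\R)$.
\end{prop}

\begin{proof}
In this proof all functions are defined on $E$. Let $J$ be the space of symmetric matrices $A\in\Sym(E)$ with $Aq\cdot q\in\WW$. It contains the identity. By Lemma \ref{lem:good} it is stable under $(A,A')\mapsto AA'+A'A$, so it contains all polynomials in each of its elements. By Lemma \ref{lem:basic}(v), every quadratic form on $E$ that lies in $\KK$ lies in $\WW$. This settles the case of quadratic $f$, so assume that $f$ is not quadratic.

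\emph{Step 1: Taylor terms.} For $y\in E$, the function $f(y+\lambda q)$ belongs to $\KK$. Subtract its affine part, divide by $\lambda^2$ and let $\lambda\to0$. We obtain $f''(y)\in J$ for every $y$.

We may therefore subtract the quadratic part as well, divide by $|\lambda|^3$, and let $\lambda\to0^\pm$. This shows that $\gamma(q,q,q)\in\WW$, where $\gamma=f'''(y)$. Moreover $\gamma(v,\cdot,\cdot)=\partial_vf''(y)\in J$ for all $v\in E$. Fix $y$ with $\gamma\neq0$.

\emph{Step 2: a projection of rank one.} Let $v$ maximize $\gamma(q,q,q)$ on the unit sphere, and let $\mu>0$ be the maximum. Put $A=\gamma(v,\cdot,\cdot)\in J$. For a unit vector $w\perp v$, the value of the cubic form at $v\cos\theta+w\sin\theta$ is
\[
\mu+3\theta\,Av\cdot w+3\theta^2\big(Aw\cdot w-\tfrac\mu2\big)+O(\theta^3).
\]
Hence $Av=\mu v$, and $A\leq\mu/2$ on $v^\perp$. So $\mu$ is a simple eigenvalue, and the projection $vv^T$ is a polynomial in $A$. Thus $vv^T\in J$.

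\emph{Step 3: an invariant block.} Let $E_1\ni v$ be a maximal subspace of $E$ with $\Sym(E_1)\subset J$. We claim that every $A\in J$ preserves $E_1$. Write $a\odot b=ab^T+ba^T$. Let $w\in E_1$ be a unit vector, and let $z$ be the component of $Aw$ orthogonal to $E_1$.

The anticommutator of $A$ and $ww^T$ is $Aw\odot w$, so $z\odot w\in J$. Its square is $zz^T+|z|^2ww^T$, so $zz^T\in J$. For $w'\in E_1$ orthogonal to $w$, the anticommutator of $z\odot w$ and $w\odot w'$ is $z\odot w'$. Hence $\Sym(E_1+\R z)\subset J$, and maximality gives $z=0$.

Applying the claim to the Hessians of $f$, we get $f=f_1(q_{E_1})+f_2(q_{E_2})$, where $E_2=E\cap E_1^\perp$.

\emph{Step 4: all functions on the block.} For a unit vector $w\in E_1$, the subspace $E\cap w^\perp$ is good. Apply its dilations to $\gamma(q,q,q)$ and let $\lambda\to0$. This gives $\gamma(w,w,w)(w\cdot q)^3\in\WW$. Since $v\in E_1$, the coefficient is nonzero for a dense set of $w$. So $(w\cdot q)^3\in\WW$ for all unit $w\in E_1$. The identity
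\[
\nabla(w\cdot q)^3\cdot\nabla(w\cdot q)^k=3k\,(w\cdot q)^{k+1}
\]
and Lemma \ref{lem:good} give all higher powers. Powers of linear forms span the polynomials, which are dense in $C^\infty(E_1)$. Hence $C^\infty(E_1)\subset\WW$.

If $f$ is not separable, then $E_1=E$, which proves the second assertion. In general $E_2$ is good and $f_2=f-f_1\in\KK$, so the first assertion follows by induction on $\dim E$.
\end{proof}

\subsection{From all potentials to the whole group}
The classical component of the next statement is a form of the known generation of Hamiltonian maps by shears \cite{BT,KPS}. To separate the values of $\hbar$ we generate functions of a parameter by brackets, as in ensemble control \cite{LK}.

\begin{prop}\label{prop:group}
Let $\Sigma\subset\GG$ be a closed semigroup containing the phases, $\Exp(W)$ for every potential $W$, and $\Exp(t|p|^2)$ for every $t\in\R$. Then $\Sigma=\GG$.
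\end{prop}

\begin{proof}
\emph{Step 1: $\mathfrak s(\Sigma)=\mathfrak t$.} The potentials $\cos(\xi\cdot q)$ and $\sin(\xi\cdot q)$ give $Z_{\xi\cdot q}(1)\in\mathfrak s(\Sigma)$. Apply \eqref{eq:egorov} with $k=\frac12|p|^2$ and then with $k=\frac12Aq\cdot q$. We obtain the forms $(\xi-A\xi)\cdot q+\xi\cdot p$ for all symmetric $A$. Hence $Z_\ell(1)\in\mathfrak s(\Sigma)$ for every $\ell$.

Let $\ell\neq0$ and $\sigma\neq0$, and choose $\ell'$ with $\{\ell,\ell'\}=\sigma$. Applying \eqref{eq:sine} to $\ell-\ell'$ and $\ell'$ gives $Z_\ell(s_\sigma)\in\mathfrak s(\Sigma)$. The space of those $\kappa$ for which $Z_\ell(\kappa)\in\mathfrak s(\Sigma)$ is closed under locally uniform convergence on $[0,\infty)$. It therefore contains the functions $\partial_\sigma(\sigma s_\sigma)=\cos(\sigma\hbar/2)$. By the Stone--Weierstrass theorem it contains every $\kappa$.

\emph{Step 2: $\{\id\}\times\UU\subset\Sigma$.} Fix a compact interval $\mathcal I\subset(0,\infty)$. Let $\Sigma_{\mathcal I}$ be the closure of $\{U|_{\mathcal I}:(\id,U)\in\Sigma\}$ for strong convergence, uniform on $\mathcal I$. It is a semigroup, and we must show that it contains $U|_{\mathcal I}$ for every $U\in\UU$.

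First let $(\Lambda_\hbar)_{\hbar\in\mathcal I}$ be a norm continuous family of bounded self-adjoint operators. Given $\psi_1,\dots,\psi_k\in L^2$ and $\e>0$, consider the compact set
\[
\mathcal F=\{e^{-is\Lambda_\hbar}\psi_j:\ s\in[0,1],\ \hbar\in\mathcal I,\ j\leq k\}.
\]
For each $\hbar_0\in\mathcal I$, the operators $e^{i\hat\ell}$ span an irreducible $*$-algebra. By Kaplansky's density theorem, some self-adjoint finite sum $\sum c_\ell e^{i\hat\ell}$ differs from $\Lambda_\hbar$ by less than $\e$ on $\mathcal F$ at $\hbar=\hbar_0$. By strong continuity the same holds for $\hbar$ near $\hbar_0$.

We glue these sums by a partition of unity in $\hbar$, supported away from $0$. This gives a family $\Lambda'$ such that $(0,\hbar\Lambda')$ is a real element of $\mathfrak t$, and $\|(\Lambda'_\hbar-\Lambda_\hbar)\varphi\|\leq\e$ for $\varphi\in\mathcal F$ and $\hbar\in\mathcal I$. Duhamel's formula gives $\|(e^{-i\Lambda'_\hbar}-e^{-i\Lambda_\hbar})\psi_j\|\leq\e$. By Step 1, $e^{-i\Lambda}\in\Sigma_{\mathcal I}$.

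Now fix a Hilbert basis $(e_j)$ of $L^2$, and let $U(n)$ act on its first $n$ vectors. The group $C(\mathcal I,U(n))$ is connected, hence generated by exponentials, so it lies in $\Sigma_{\mathcal I}$. Let $U\in\UU$ and $k\geq1$. For large $n$, project the frame $(U_\hbar e_1,\dots,U_\hbar e_k)$ on $\C^n$ and orthonormalize it. The result is a continuous path of frames in $\C^n$, uniformly close to the original one. It lifts to a continuous path in $U(n)$. Hence $U|_{\mathcal I}\in\Sigma_{\mathcal I}$.

\emph{Step 3: $\Symp\times\{I\}\subset\Sigma$.} By Steps 1 and 2, $(\phi_f^1,I)\in\Sigma$ for every real finite sum $f=\sum c_\ell e^{i\ell}$. Such sums are dense in $C^\infty(\R^{2d},\R)$, so the same holds for all $f\in C_c^\infty(\R^{2d},\R)$.

Any $\Phi\in\Symp$ is joined to the linear map $\Phi'(0)$ by the symplectic isotopy $t^{-1}(\Phi(t\,\cdot)-\Phi(0))+t\Phi(0)$, and $\Phi'(0)$ is joined to the identity. So $\Phi$ is the endpoint of a time-dependent Hamiltonian flow. Cut off the Hamiltonian in space and approximate it by one that is piecewise constant in time. This exhibits $\Phi$ as a limit of products of maps $\phi_f^1$ with $f\in C_c^\infty$.
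\end{proof}

\subsection{Conclusion of the proof of Theorem \ref{thm:main}}
If $V$ is quadratic or separable, the flows lie in the proper closed subgroup of affine maps or of product maps, and the system is not approximately controllable.

Otherwise, work in arbitrary time with $u_0$ free. The space $\R^d$ is good, so $|p|^2\in\LL$ and $V=H-\frac12|p|^2\in\DD=\KK$. By Proposition \ref{prop:potentials}, every potential belongs to $\WW$. Proposition \ref{prop:group} gives $S=\GG$. \qed

\section{Proof of Theorem \ref{thm:force}}\label{sec:force}
In this section $u_0\equiv0$, and we have to produce $|q|^2\in\WW$ from the drift. Lemmas \ref{lem:reverse} and \ref{lem:maximal} hold in both time settings, under the sole additional assumption that $V$ has polynomial growth.

\subsection{Reversing a nonnegative quadratic form}

\begin{lemma}\label{lem:reverse}
If $A\geq0$ and $a=\frac12Aq\cdot q\in\KK$, then $a\in\WW$.
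\end{lemma}

\begin{proof}
Let $a_1,\dots,a_m$ be the distinct positive eigenvalues of $A$. On the range of $A$, the flows of $\frac12|p|^2$ and of $a$ are given by the one-parameter subgroups of $SL_2(\R)^m$ with generators
\[
X=\left(\begin{pmatrix}0&1\\0&0\end{pmatrix}\right)_{j\leq m},\qquad Y=\left(\begin{pmatrix}0&0\\-a_j&0\end{pmatrix}\right)_{j\leq m}.
\]
Iterating $\mathrm{ad}_{[X,Y]}$ on $X$ and $Y$ and using a Vandermonde determinant, we see that they generate the Lie algebra. For $s>0$, the group generated by $X+sY$ is relatively compact, hence recurrent. So the semigroup generated by $e^{tX}$ and $e^{tY}$, $t\geq0$, is dense. A bracket generating system with a dense attainable set attains every point \cite[Corollary 8.1]{AS}. Therefore
\[
e^{-Y}=\prod_je^{s_jY}e^{t_jX}\qquad\text{for some finite family } s_j,t_j\geq0 .
\]
After conjugation by a diagonal matrix, the same identity holds with $(\tau X,Y/\tau)$ in place of $(X,Y)$, for any $\tau>0$.

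Let $T=\sum t_j$, and set
\[
w^0_\tau=\prod_j\Exp(s_ja/\tau)\Exp(\tau t_j|p|^2/2),\qquad w_\tau=\prod_j\Exp(s_ja/\tau)\Exp(\tau t_jH)\in S_{\tau T}.
\]
A product of propagators of quadratic Hamiltonians is determined up to a phase by the corresponding linear map. Hence, up to a phase,
\begin{equation}\label{eq:loop}
w_\tau^0=\Exp(-a/\tau)\Exp(\tau T|p_{\ker A}|^2/2).
\end{equation}

We claim that $(w^0_\tau)^{-1}w_\tau$ tends to the identity as $\tau\to0$. View both products as evolutions on $[0,\tau T]$ with the same instantaneous kicks. By scaling, the position at time $t$ along the first evolution is $\alpha(t/\tau)q+\tau\beta(t/\tau)p$, where $\alpha,\beta$ are continuous matrix functions on $[0,T]$ that do not depend on $\tau$. The classical component of $(w^0_\tau)^{-1}w_\tau$ is thus the flow at time $\tau T$ of the Hamiltonian $V(\alpha q+\tau\beta p)$. Its derivatives in $(q,p)$ are bounded on compact sets, uniformly for $\tau\leq1$, so this flow tends to the identity.

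Let $U^0(t)$ and $U(t)$ be the two quantum evolutions, and let $\varphi\in C_c^\infty$. The function $U^0(t)\varphi$ is a Schwartz function. For every multi-index $\nu$, the norm $\|q^\nu U^0(t)\varphi\|=\|(\alpha q+\tau\beta\hat p)^\nu\varphi\|$ is bounded for $\tau\le1$, locally uniformly in $\hbar$. Since $V$ has polynomial growth, Duhamel's formula gives
\[
\|(U(\tau T)-U^0(\tau T))\varphi\|\leq\frac1\hbar\int_0^{\tau T}\|VU^0(t)\varphi\|\,dt=O(\tau).
\]
This proves the claim.

Fix $s>0$. For small $\tau$, the element $\Exp((1/\tau-s)a)\,w_\tau$ belongs to $S_{\tau T}$. By \eqref{eq:loop} and the claim, it converges to $\Exp(-sa)$ after multiplication by phases. Hence $-a\in\KK$.
\end{proof}

\subsection{A maximal good subspace}
Let $E$ be a maximal good subspace, possibly $\{0\}$, and let $F=E^\perp$. We write $q=(y,z)\in E\times F$. Subtract $\frac12|p_E|^2$ from $H$, translate, and let $\lambda\to0$ in the dilations of $E$. This gives
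\begin{equation}\label{eq:slice}
\tfrac12|p_F|^2+V(y,z)\in\DD,\qquad \tfrac12|p_F|^2+V(y_0,z)\in\DD\quad\text{for every }y_0\in E.
\end{equation}

\begin{lemma}\label{lem:maximal}
\begin{enumerate}
\item $\KK$ contains no nonzero nonnegative quadratic form in $z$.
\item Every quadratic form in $\WW$ depends only on $y$.
\item If $f(y)+\beta(y)\cdot z\in\KK$, then $\beta$ is constant.
\item Suppose that $\kappa|p_F|^2+P(z)+B(z)\in\DD$, where $\kappa\in\R$, $B$ is bounded, and $P$ is a polynomial of degree $m\geq3$ with leading homogeneous part $P_m$. Then $P_m''(v)z\cdot z\in\KK$ for all $v\in F$, and $P_m$ takes negative values.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Suppose that $Az\cdot z\in\KK$ with $A\geq0$ and $\|A\|=1$. Lemmas \ref{lem:reverse} and \ref{lem:basic}(ii), used alternately, give $A^{2^k}z\cdot z\in\WW$ for all $k$. These matrices converge to the projection on a nonzero subspace $F'\subset F$. Then $E+F'$ is good, which contradicts maximality.

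(ii) If $Aq\cdot q\in\WW$, then $|Aq|^2\in\KK$. Letting $\lambda\to0$ in the dilations of $E$ gives $|Az|^2\in\KK$. By (i), $A$ vanishes on $F$.

(iii) Replace $y$ with $y_0+\lambda y$, subtract $f(y_0)+\beta(y_0)\cdot z$, divide by $|\lambda|$, and let $\lambda\to0^\pm$. We get $\beta'(y_0)y\cdot z\in\WW$, so $\beta'(y_0)=0$ by (ii).

(iv) Replace $z$ with $sv+z$, subtract the affine part of $P(sv+z)$, multiply by $s^{2-m}$ and let $s\to\infty$. Lemma \ref{lem:basic}(iv) gives the first claim.

By (i), the closed convex cone $\{A\in\Sym(F):Az\cdot z\in\KK\}$ does not meet the compact convex set $\{A\geq0:\tr A=1\}$. Separating them, we find a positive definite matrix $\Gamma$ with $\tr(\Gamma A)\leq0$ on the cone. Thus $\tr(\Gamma P_m'')\leq0$ everywhere, so $P_m$ is superharmonic after a linear change of variables. If $P_m\geq0$, it has a minimum at the origin and must vanish identically, which is absurd.
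\end{proof}

\subsection{Conclusion of the proof of Theorem \ref{thm:force}}
Necessity is part of Theorem \ref{thm:main}. For sufficiency we work in arbitrary time, so that $\DD=\KK$. If $F=\{0\}$, the proof of Theorem \ref{thm:main} applies unchanged. We assume $n=\dim F>0$ and show that $V$ is quadratic or separable.

\emph{Step 1: averages are almost polynomials.} Fix an even probability density $\eta\in C_c^\infty(F)$ with $\eta(0)>0$, and put $\eta_R=R^{-n}\eta(\cdot/R)$. Let $g$ be a smooth function on $F$ with $|g(z)|\leq C(1+|z|)^N$, where $N\geq2$ is an integer. For $R\geq1$, the average $g_R=g*\eta_R$ satisfies
\[
|D^kg_R(z)|\leq C_kR^{-k}(R+|z|)^N .
\]
Given points $z_R=O(R^N)$, let
\[
f_R(z)=g_R(z_R+z)-g_R(z_R)-\nabla g_R(z_R)\cdot z ,
\]
and let $P_R$ be the Taylor polynomial of $f_R$ of order $N^2+n$ at the origin. It has no affine part. The derivatives of $f_R$ of higher order are $O(R^{-n-1})$ on compact sets, so
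\begin{equation}\label{eq:average}
R^n(f_R-P_R)\to0\quad\text{in }C^\infty(F)\quad\text{as }R\to\infty .
\end{equation}
Below, $\|\cdot\|$ is a norm on the polynomials of degree at most $N^2+n$.

\emph{Step 2: $\LL$ contains a harmonic oscillator.} Take $g=V(0,\cdot)$. Since $\eta$ is even, $g_R\geq c|z|^2-C$. Let $z_R$ minimize $g_R-\frac c2|z|^2$. Comparison with the value at the origin gives $z_R=O(R^{N/2})$, and minimality gives $f_R\geq\frac c2|z|^2$.

By \eqref{eq:slice}, $\frac12|p_F|^2+f_R\in\KK$. Divide by $1+\|P_R\|$ and pass to a subsequence. By \eqref{eq:average} we obtain
\[
\tfrac\kappa2|p_F|^2+P_\infty(z)\in\KK,\qquad \kappa\geq0,\qquad \kappa+\|P_\infty\|=1,\qquad P_\infty\geq\tfrac{\kappa c}2|z|^2,
\]
where $P_\infty$ is a polynomial without affine part. By Lemma \ref{lem:maximal}(iv) it is a quadratic form. By Lemma \ref{lem:maximal}(i), $\kappa>0$.

Hence $Q=\frac12|y|^2+P_\infty(z)/\kappa$ is positive definite, and $H_Q=\frac12|p|^2+Q\in\KK$. Lemma \ref{lem:basic}(v) gives $H_Q\in\LL$. Together with Lemma \ref{lem:maximal}(ii), it also shows that
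\begin{equation}\label{eq:noquad}
\text{every quadratic form in $q$ that lies in $\KK$ depends only on }y .
\end{equation}

\emph{Step 3: $\cos(\xi\cdot q)\notin\KK$ for $\xi\in F\setminus\{0\}$.} Suppose otherwise. By translation, $\cos(\xi\cdot q+\theta)\in\WW$ for all $\theta$. Write $Q=\frac12|\Omega q|^2$ with $\Omega$ symmetric positive definite. The flow of $H_Q$ transforms $\ell_0=\xi\cdot q$ into
\[
\ell_t=\ell_0+a_t\cdot q+b_t\cdot p,\qquad a_t=(\cos t\Omega-I)\xi,\qquad b_t=\Omega^{-1}\sin(t\Omega)\,\xi .
\]
By \eqref{eq:egorov}, $Z_{\pm\ell_t}(1)\in\mathfrak s(S)$ for all $t$. As $t\to0$,
\[
\{\ell_0,\ell_{\pm t}\}\sim\pm t|\xi|^2,\qquad \{\ell_t-\ell_0,\ell_{-t}-\ell_0\}=-2a_t\cdot b_t\sim t^3|\Omega\xi|^2 .
\]
These numbers are small and nonzero. We use \eqref{eq:sine} to form $\ell_t-\ell_0$, then $\ell_{-t}-\ell_0$, and then their sum $2a_t\cdot q$. This gives $Z_{2a_t\cdot q}(\kappa_t)\in\mathfrak s(S)$, with $\kappa_t$ real and $\kappa_t\to1$ locally uniformly on $[0,\infty)$.

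Take the real part and combine it with $Z_0(\kappa_t)$. We find that $\mathfrak s(S)$ contains the real element $(\kappa_t(0)W_t,(\kappa_t(\hbar)W_t)_\hbar)$, where
\[
W_t=t^{-4}\big(1-\cos(2a_t\cdot q)\big)\longrightarrow W=\tfrac12(\Omega^2\xi\cdot q)^2\quad\text{in }C^\infty .
\]
By dominated convergence, the corresponding one-parameter groups converge to that of $W$. So $W\in\WW$. But $\Omega^2\xi\cdot\xi>0$, so $W$ depends on $z$. This contradicts \eqref{eq:noquad}.

\emph{Step 4: every $g(z)\in\KK$ of polynomial growth is affine.} If $g$ is a polynomial, this follows from \eqref{eq:noquad} and the first claim of Lemma \ref{lem:maximal}(iv).

If $g$ is not a polynomial, the support of its Fourier transform contains some $\xi\neq0$. By Step 3 and the Hahn--Banach theorem, there is a real compactly supported distribution $\mu$ on $F$ that is nonnegative on $\KK\cap C^\infty(F)$ and negative on $\cos(\xi\cdot z)$. It annihilates the affine functions. The continuous function $G(z_0)=\langle\mu,g(z_0+\cdot)\rangle$ is nonnegative. Its Fourier transform is that of $g$ multiplied by $\zeta\mapsto\langle\mu,e^{i\zeta\cdot z}\rangle$, which does not vanish at $\xi$. Hence $G\not\equiv0$.

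Apply Step 1 with $z_R=0$. Since $G\geq0$ and $\eta(0)>0$, there is $c'>0$ such that, for large $R$,
\[
\langle\mu,f_R\rangle=\int_FG\,\eta_R\geq c'R^{-n}.
\]
By \eqref{eq:average}, $R^n\|P_R\|$ is bounded away from zero. So a subsequence of $f_R/\|P_R\|\in\KK$ converges to a nonzero polynomial without affine part. This contradicts the polynomial case.

\emph{Step 5.} We have $V-Q=H-H_Q\in\KK$. As in \eqref{eq:slice}, $(V-Q)(y_0,\cdot)\in\KK$ for every $y_0\in E$. By Step 4, $V-Q=f(y)+\beta(y)\cdot z$, and $\beta$ is constant by Lemma \ref{lem:maximal}(iii). So $V$ is the sum of a function of $y$ and a quadratic function of $z$. It is quadratic if $E=\{0\}$ and separable otherwise. \qed

\section{Proof of Theorem \ref{thm:small}}\label{sec:small}
The implication (b)$\Rightarrow$(c) is immediate.

\subsection{Proof that (a) implies (b)}
We work in small time with $u_0\equiv0$. Let $E$ be a maximal good subspace, and write $q=(y,z)$ as before.

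Suppose that $P(y_0,\cdot)$ has degree at least three for some $y_0$. By \eqref{eq:lower}, its leading part is nonnegative. This contradicts \eqref{eq:slice} and Lemma \ref{lem:maximal}(iv). Therefore
\[
P=f(y)+\beta(y)\cdot z+A(y)z\cdot z
\]
with polynomial coefficients, and $A(y)\geq-C$ by \eqref{eq:lower}.

If $A$ were not constant, we could choose $y_k$ with $\|A(y_k)\|\to\infty$. Take $y_0=y_k$ in \eqref{eq:slice}, subtract $f(y_k)+\beta(y_k)\cdot z$, and divide by $\|A(y_k)\|$. Along a subsequence, Lemma \ref{lem:basic}(iv) would give a nonzero nonnegative form in $z$ belonging to $\KK$. By Lemma \ref{lem:maximal}(i) this is impossible, so $A$ is constant.

Write $f(y)+\beta(y)\cdot z=\sum_{k=0}^m\Pi_k$, with $\Pi_k$ homogeneous of degree $k$ in $y$. We show by descending induction that, for $k\geq1$, $\Pi_k$ is independent of $z$ and belongs to $\WW$. If this is known for the higher indices, then \eqref{eq:slice} gives
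\[
\tfrac12|p_F|^2+Az\cdot z+\Pi_0+\dots+\Pi_k+B\in\DD .
\]
Replace $y$ with $\lambda y$, multiply by $\lambda^{-k}$, and let $\lambda\to\infty$. By Lemma \ref{lem:basic}(iv), $\Pi_k\in\KK$. By Lemma \ref{lem:maximal}(iii), the coefficient of $z$ in $\Pi_k$ is constant, hence zero by homogeneity. By Proposition \ref{prop:potentials}, $\Pi_k\in\WW$. This completes the induction.

Thus $P$ is the sum of an element of $\WW$ depending only on $y$ and a quadratic function of $z$. Assumption (a) forces $F=\{0\}$, and then $P\in\WW$. Propositions \ref{prop:potentials} and \ref{prop:group} give $S=\GG$.

\subsection{Proof that (c) implies (a)}
For $\chi\in\Symp$, let $\|\chi\|\in[0,\infty]$ be the infimum of $\int\sup|h_t|\,dt$ over the time-dependent Hamiltonians whose flow is globally defined and ends at $\chi$. This quantity is subadditive and invariant under inversion and conjugation.

The energy--capacity inequality \cite[Chapter 5]{HZ} states that if the flow of a compactly supported Hamiltonian $h_t$ moves a ball of radius $\varrho$ off itself, then $\int(\max h_t-\min h_t)\,dt\geq\pi\varrho^2$. Cutting off a Hamiltonian outside the trajectory of a closed ball does not increase $\sup|h_t|$. Hence $2\|\chi\|\geq\pi\varrho^2$ whenever $\chi$ moves a closed ball of radius $\varrho$ off itself. We combine this with a commutator estimate in the spirit of \cite{EP}.

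Suppose that (a) fails. If $P$ is quadratic, choose any nonzero $a,b\in\R^d$. If $P$ is separable with respect to $E$, choose nonzero $a\in E$ and $b\in E^\perp$. Let $\tau_a,\tau_b$ be the corresponding translations in $q$, and let $\Theta(\phi)$ be the group commutator of $\phi^{-1}\tau_a\phi$ and $\tau_b$.

Take any control on $[0,T]$. Let $\phi(t)$ be its flow, and let $\phi_P(t)$ be the flow obtained with $P$ in place of $V$. Since $\phi_P(T)$ is affine or a product map, $\Theta(\phi_P(T))=\id$. The isotopy $\chi(t)=\phi_P(t)^{-1}\phi(t)$ is generated by $B\circ\phi_P(t)$, so $\|\chi(T)\|\leq T\sup|B|$. Substituting $\phi=\phi_P\chi$ in the commutator shows that $\Theta(\phi(T))$ is a product of four conjugates of $\chi(T)^{\pm1}$. Therefore
\[
\|\Theta(\phi(T))\|\leq4T\sup|B| .
\]

Let $\Phi\in\Symp$ be a locally uniform limit of flows $\phi_k$ attained in times $T_k\to0$. Then $\Theta(\phi_k)\to\Theta(\Phi)$ locally uniformly. If $\Theta(\Phi)\neq\id$, then some fixed closed ball is moved off itself by $\Theta(\phi_k)$ for all large $k$, contradicting the estimate. So $\Theta(\Phi)=\id$.

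For $\Phi=\phi_W^1$ with $W$ a potential, this identity says that $\nabla W(q+a)-\nabla W(q)$ is $b$-periodic. That is false for every nonzero $W\in C_c^\infty(\R^d)$. Hence (c) fails. \qed

\section{Proof of Theorems \ref{thm:schro} and \ref{thm:liouville}}\label{sec:pde}

\subsection{Sufficient conditions}
The unitary group acts transitively on the unit sphere. The group $\Symp$ acts on $L^r$ by isometries. This action is strongly continuous: for $\rho_0\in C_c$ we have pointwise convergence with constant $L^r$ norm, and the general case follows by density. So all the positive statements, except the one about $\cos q$, follow from Theorems \ref{thm:main}--\ref{thm:small}.

\subsection{Necessary conditions}
Start from $\psi_0=\pi^{-d/4}e^{-|q|^2/2}$ or from $\rho_0=e^{-|q|^2-|p|^2}$, and let $w$ denote $|\psi(t)|$ or $\rho(t)$. If $V$ is quadratic, $w$ remains a Gaussian. If $V$ is separable, $w$ remains a product of functions of two groups of variables. Thus we have, respectively,
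\[
w\big(\tfrac{x+x'}2\big)^2\geq w(x)w(x'),\qquad\text{or}\qquad w(x_1,x_2)\,w(x_1',x_2')=w(x_1,x_2')\,w(x_1',x_2).
\]
These relations pass to limits in $L^2$ or $L^r$, for almost every $(x,x')$. Neither holds for the modulus of every unit vector. For the target $\rho_0(q,p+\nabla W(q))$, the first fails when $W=q_1^3$. The second fails when $W=(a\cdot q)(b\cdot q)$, with $a\in E$ and $b\in E^\perp$ nonzero. Hence neither equation is approximately controllable.

Now let $V=P+B$ with $P$ quadratic or separable. We have just shown that, for the potential $P$, some unit vector lies at a distance $\delta>0$ from all the states reachable from $\psi_0$, whatever their phases. The propagators for $P$ and for $V$ differ in norm by at most $T\sup|B|/\hbar$ at time $T$. For small $T$ this is less than $\delta/2$, so \eqref{eq:schro} is not small-time approximately controllable.

\subsection{The potential $\cos q$}
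Let $d=1$ and $V=\cos q$, and work in small time with $u_0$ free. By Lemmas \ref{lem:basic} and \ref{lem:good}, $p^2\in\LL$ and $\cos(\lambda q+\theta)\in\DD$ for all $\lambda,\theta$. By convexity, if $W=\sum c_j\cos(\lambda_jq+\theta_j)$ is a finite sum with $c_j\geq0$, then $\Exp(W)\in S_T$ for $T=\sum c_j$.

Let $\Sigma_0$ be the set of those $\Phi\in\Symp$ whose action on $L^r$ is a strong limit of actions of flows attained in times tending to zero. It is a closed semigroup containing $\phi^t_{p^2}$ for all $t\in\R$. We show that it contains $\phi_W^1$ for every potential $W$, by a sawtooth construction like the one in \cite{Alberti}.

Choose real trigonometric sums $g_k\to W'$ locally uniformly. Choose also $2\pi$-periodic trigonometric polynomials $\sigma_k$ with $\sigma_k'\to1$ in measure on a period; for instance, let $1-\sigma_k'$ be the Fej\'er kernel of mean one. Put
\[
W_k(q)=\lambda_k^{-1}g_k(q)\,\sigma_k(\lambda_kq).
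\]
If $\lambda_k\to\infty$ fast enough, then $\Exp(W_k)\in S_{T_k}$ with $T_k\to0$, and $W_k'\to W'$ locally in measure. It follows that $\rho(q,p+W_k'(q))\to\rho(q,p+W'(q))$ in $L^r$ for every $\rho\in L^r$. Hence $\phi_W^1\in\Sigma_0$.

Proposition \ref{prop:group}, applied to $\Sigma_0\times\UU$, gives $\Sigma_0=\Symp$. \qed

\end{document}
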